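\documentclass[reqno,12pt]{amsart}
\usepackage[a4paper,left=2.2cm,right=2.2cm,top=2.3cm,bottom=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[Centroid Secant Descent]{Centroid Secant Descent: The Optimal Complexity of Convex Minimization from Level-Set Geometry}
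\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many line searches are needed to minimize a convex function on $\R^n$ when each line is chosen from the geometry of the level sets already reached. For relative accuracy $\varepsilon$ the answer is $\Theta(\sqrt n\log(1/\varepsilon))$, with no dependence on conditioning or smoothness. The upper bound is attained by centroid secant descent (CSD), a parameter-free, affine-invariant method that searches the line through the centroids of the last two sublevel sets. The lower bound holds for all randomized level-set methods, even on smooth strongly convex functions. The rate persists when each centroid is replaced by the mean of $O(\log n)$ uniform points. Hence $O(\sqrt n\log n\log(1/\varepsilon))$ samples from sublevel sets and as many comparisons suffice, where pure adaptive search needs order $n\log(1/\varepsilon)$. Near a smooth nondegenerate minimizer, CSD converges with order at least $1+\sqrt3$. In contrast, affine normal descent with exact line search can converge to a nonstationary point of a strictly convex quartic.
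\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The difficulty of a convex problem is usually measured by constants that depend on its presentation. A linear change of variables can make the condition number arbitrarily large, and so can an increasing reparametrization of the values. Neither operation changes the affine geometry of the level sets. One may therefore hope that a method built on this geometry has a speed that depends on the dimension alone.

Cheng, Cheng and Yau \cite{CCY} proposed to search along the affine normal of the current level set. Niu, Sheshmani and Yau \cite{NSY} developed this proposal into Yau's affine normal descent (YAND); see \cite{NSY2,WNSY} for its computation and an application. YAND is exact on strictly convex quadratics. Its global rate for $\mu$-strongly convex, $L$-smooth functions is $1-\mu/(L(1+T^2))$, where $T$ is an assumed bound on the tangential part of the direction. These authors remove the conditioning caused by a linear change of variables, and they caution that this gives no condition-free bound for general objectives \cite[Section~9]{NSY}. They also ask about superquadratic local rates, and they point to centroid constructions as a way to avoid third derivatives. Their work leaves the basic question open:

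\smallskip
\emph{How fast can a convex function be minimized from the geometry of its level sets, with no assumption on conditioning or smoothness?}
\smallskip

We answer it up to a universal constant. Consider
\[
\min_{x\in\R^n}f(x),
\]
where $f$ is convex with bounded sublevel sets. The value $+\infty$ is allowed, so convex constraints are included. Let $c_k$ be the centroid of $\{f\le f(x_k)\}$. \emph{Centroid secant descent} (CSD) is the iteration
\[
x_{k+1}=c_k+\tau_k(c_k-c_{k-1}),\qquad \tau_k\ge0\ \text{chosen by line search}.
\]
Sublevel sets are the horizontal slices of the epigraph. Thus CSD applies the slice--centroid construction of \cite{CCY,NSY} to the graph of $f$, and does so at finite depth.

To our knowledge, all earlier condition-free bounds for methods of this kind are essentially linear in $n$. The center of gravity method \cite{Levin,Newman} and its sampled version \cite{BV} take $O(n\log(1/\varepsilon))$ steps, which is optimal for a subgradient oracle \cite{NY}. Pure adaptive search moves to a uniform point of the current sublevel set and has the same complexity \cite{PSZ}. Moving to the best of $m$ uniform points \cite{DSP} gains only a logarithm: for $f(x)=\|x\|$, such a step lowers $\log f$ by $(1+\frac12+\dots+\frac1m)/n$ in expectation.

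The order $\sqrt n$ is familiar from interior-point methods \cite{Renegar,NN,BE} and simulated annealing \cite{KV,AH}. Those methods use different information. A barrier for the epigraph, like a Boltzmann distribution, depends on the values of $f$ \emph{below} the current level, of which the level sets reached so far give no description. Extrapolation through successive centers is itself an old device. It is used along barrier trajectories in \cite{FM}, and, as far as we recall, a heuristic step of this kind through estimated centers of gravity appears in \cite{PS}. We know of no earlier proof that it improves the worst-case rate of a centroid method.

Our results are the following.
\begin{itemize}
\item CSD halves the optimality gap every $\lceil37\sqrt n\rceil$ steps, for every convex function with bounded sublevel sets (Theorem~\ref{thm:global}).
\item Every level-set method needs $\Omega(\sqrt n\log(1/\varepsilon))$ steps, even with randomization, unlimited memory, and complete knowledge of $f$ above the current level (Theorem~\ref{thm:lower}).
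\item The optimal rate is attained in expectation with $O(\log n)$ uniform samples and $O(\log n)$ comparisons per step (Theorem~\ref{thm:sampled}). For fixed accuracy, the total number of samples is far smaller than the dimension.
\item CSD has local order at least $1+\sqrt3$ (Theorem~\ref{thm:local}).
\item YAND itself has no condition-free guarantee. It can fail to converge to a stationary point of a strictly convex quartic on $\R^8$ (Theorem~\ref{thm:yand}).
\end{itemize}

The mechanism is as follows. The logarithm of the volume of a sublevel set is a concave function of the gap $t$, with slope at most $n/t$. We show that a step which gains $\Delta$ either more than doubles the previous gain or forces this slope to increase by at least a constant times $1/\Delta$. While the gap halves, we thus have $\sum\Delta\le t$ and $\sum1/\Delta=O(n/t)$. By Cauchy--Schwarz there are $O(\sqrt n)$ such steps.

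Our bounds count line searches, samples and comparisons. As in the theory of pure adaptive search, they do not include the cost of producing a centroid or a uniform point, and we claim no improvement in arithmetic complexity. Table~\ref{tab:comparison} lists the information that each method uses.

\begin{table}[t]
\centering
\caption{Number of steps to relative accuracy $\varepsilon$ for a general convex function.}
\label{tab:comparison}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{L{4.5cm}L{6.2cm}L{4.3cm}}
\toprule
Method & Information per step & Steps\\
\midrule
YAND \cite{NSY} & Affine normal, line search & May not converge\\
Center of gravity \cite{Levin,Newman} & Subgradient, centroid of a known set & $O(n\log(1/\varepsilon))$\\
Pure adaptive search \cite{PSZ} & One sample from a sublevel set & $\Theta(n\log(1/\varepsilon))$\\
Barriers, annealing \cite{NN,KV} & Depends on $f$ below the current level & $O(\sqrt n\log(n/\varepsilon))$\\
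\addlinespace
CSD & Centroid of a sublevel set, line search & $O(\sqrt n\log(1/\varepsilon))$\\
Sampled CSD & $O(\log n)$ samples and comparisons & $O(\sqrt n\log(1/\varepsilon))$\\
Any level-set method & All level sets reached, line search & $\Omega(\sqrt n\log(1/\varepsilon))$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:direction} defines CSD and relates it to the affine normal. Section~\ref{sec:geometry} proves the geometric estimate on which the analysis rests. Section~\ref{sec:convergence} gives the global and local rates, and Section~\ref{sec:sampling} treats the sampled method. Section~\ref{sec:lower} contains the lower bound and the counterexample for YAND.

\section{The centroid secant direction}\label{sec:direction}

\subsection{Sublevel sets and their centroids}

For a convex body $K\subset\R^n$, let $|K|$ be its volume. Let $c_K$ and $\Sigma_K$ be the mean and covariance of a uniform point of $K$. The gauge of $K$ about its centroid is
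\[
\|v\|_K:=\inf\{r>0:\ c_K+v/r\in K\}.
\]
It is subadditive and positively homogeneous, but need not be even. The Euclidean norm is $\|\cdot\|$. The following assumption is in force throughout.

\begin{assumption}[Convexity and boundedness]\label{ass:convex}
We have $n\ge2$. The function $f:\R^n\to\R\cup\{+\infty\}$ is convex and lower semicontinuous, its domain has nonempty interior, its sublevel sets are bounded, and $f(x_0)<\infty$.
\end{assumption}

Fix a minimizer $x^\star$ and put $f^\star=f(x^\star)$. For $t>0$ define
\[
K(t):=\{f\le f^\star+t\},\qquad c(t):=c_{K(t)},\qquad \psi(t):=\log|K(t)|.
\]
Each $K(t)$ is a convex body, since it is compact and contains a homothetic copy of any ball on which $f$ is bounded. For $a>b>0$ write
\[
s(a,b):=\frac{\psi(a)-\psi(b)}{a-b}.
\]

\begin{lemma}[Standard properties of sublevel sets]\label{lem:basic}
Let $a>b>0$, $t>0$ and $\lambda,\gamma\in[0,1]$.
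\begin{itemize}
\item[(i)] $(1-\lambda)K(a)+\lambda K(b)\subset K((1-\lambda)a+\lambda b)$.
\item[(ii)] The function $\psi$ is concave, and $0\le s(a,b)\le n/b$.
\item[(iii)] If $\|z-c(t)\|_{K(t)}\le1-\gamma$, then $f(z)-f^\star\le\bigl(1-\frac{\gamma}{n+1}\bigr)t$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is the convexity of $f$. With the Brunn--Minkowski inequality it gives the concavity of $\psi$. The inclusions $x^\star+\frac ba(K(a)-x^\star)\subset K(b)\subset K(a)$ give
\[
0\le\psi(a)-\psi(b)\le n\log(a/b)\le n(a-b)/b.
\]
For (iii) we use Minkowski's inclusion $c_K-K\subset n(K-c_K)$; see \cite{BF}. It shows that $c(t)=(x^\star+ny)/(n+1)$ for some $y\in K(t)$, so $f(c(t))-f^\star\le nt/(n+1)$. Now write $z=\gamma c(t)+(1-\gamma)y'$ with $y'\in K(t)$ and use convexity again.
\end{proof}

\subsection{CSD algorithm}

Starting from $x_0$, repeat for $k=0,1,2,\dots$:
\begin{enumerate}
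\item Compute the centroid $c_k$ of $\{f\le f(x_k)\}$.
\item Set $d_k=c_k-c_{k-1}$, with $d_0=0$.
\item Let $\tau_k$ be the smallest minimizer of $f(c_k+\tau d_k)$ over $\tau\ge0$.
\item Set $x_{k+1}=c_k+\tau_kd_k$.
\end{enumerate}
If some $x_k$ is a minimizer, we set all later iterates equal to it. We write
\[
t_k:=f(x_k)-f^\star .
\]
These gaps appear only in the analysis. The algorithm does not know them.

\begin{remark}[Invariance and finite termination]
CSD commutes with every invertible affine map. Its iterates do not change when $f$ is composed with a strictly increasing function. It is exact in one step if the first sublevel set is symmetric about $x^\star$, as for a strictly convex quadratic. It is exact in two steps if $f-f^\star$ is positively homogeneous about $x^\star$, because then all centroids lie on one ray from $x^\star$.
\end{remark}

\subsection{Relation to the affine normal}

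The curve $t\mapsto(c(t),f^\star+t)$ is the slice--centroid curve of the graph of $f$ at its lowest point. It is classical that its initial tangent is the affine normal of the graph; see \cite[Section~2]{NSY}. We need this fact with a second-order remainder.

\begin{lemma}[Expansion of the centroid curve]\label{lem:expansion}
Suppose that $f$ is $C^5$ near $x^\star$ and $H=\nabla^2f(x^\star)\succ0$. Then, as $t\downarrow0$,
\[
c(t)=x^\star+t\xi+O(t^2),\qquad \xi=-\frac1{n+2}H^{-1}\nabla\bigl(\log\det\nabla^2f\bigr)(x^\star).
\]
\end{lemma}

\begin{proof}
The statement is affine covariant, so take $x^\star=0$, $f^\star=0$ and $H=I$. Write
\[
f(x)=\tfrac12\|x\|^2+P_3(x)+P_4(x)+O(\|x\|^5),
\]
where $P_j$ is a form of degree $j$. Put $r=\sqrt{2t}$. Solving $f(Ru)=t$ gives, uniformly over unit vectors $u$,
\[
R(u)=r\Bigl(1-P_3(u)r+\bigl(\tfrac52P_3(u)^2-P_4(u)\bigr)r^2+O(r^3)\Bigr).
\]
Let $u$ be uniform on the sphere. Odd functions of $u$ have mean zero, so polar integration gives
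\[
c(t)=\frac n{n+1}\,\frac{\E[uR^{n+1}]}{\E[R^n]}=-nr^2\,\E[uP_3(u)]+O(r^4).
\]
Since $\E[u_iu_au_bu_c]=(\delta_{ia}\delta_{bc}+\delta_{ib}\delta_{ac}+\delta_{ic}\delta_{ab})/(n(n+2))$, we have
\[
\E[u_iP_3(u)]=\frac{\sum_jf_{ijj}(0)}{2n(n+2)}=\frac{\partial_i(\log\det\nabla^2f)(0)}{2n(n+2)}.\qedhere
\]
\end{proof}

\section{When does the secant predict the next centroid?}\label{sec:geometry}

Far from the minimizer there is no expansion to rely on. We show instead that the centroid curve is nearly straight wherever the scalar function $\psi$ is nearly affine. The constants must not depend on the dimension.

\subsection{Centroids and the Brunn--Minkowski deficit}

The proof below uses the monotone parametrization of Henstock and Macbeath \cite{HM}. Dimension-free comparisons of second moments, in the spirit of part (ii), go back to Eldan and Klartag \cite{EK}.

\begin{theorem}[Dimension-free stability of centroids]\label{thm:three}
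Let $A,B,M\subset\R^n$ be convex bodies and let $0<\lambda<1$. Suppose that $(1-\lambda)A+\lambda B\subset M$, and put
\[
\delta:=\log|M|-(1-\lambda)\log|A|-\lambda\log|B|\ge0,\qquad \kappa:=e^{2+\delta/\lambda}.
\]
Then
\begin{itemize}
\item[(i)] $\|c_M-(1-\lambda)c_A-\lambda c_B\|_B\le\kappa\sqrt{e^\delta-1}$;
\item[(ii)] $(1-\lambda)^2\Sigma_A\preceq e^\delta\Sigma_M$ and $\Sigma_M\preceq4\kappa^2\Sigma_B$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a unit vector $u$. For $K\in\{A,B,M\}$, let $p_K$ be the density of $\langle u,X\rangle$ with $X$ uniform in $K$, and let $\sigma_K^2=u^\top\Sigma_Ku$. Each $p_K$ is bounded and log-concave. It is positive and continuous in the interior of its support.

\smallskip\noindent\textbf{Step 1: Interpolation of the marginals.}
Let $q_A,q_B\in C^1(0,1)$ be the quantile functions of $p_A,p_B$, so that $q_A'=1/p_A(q_A)$ and $q_B'=1/p_B(q_B)$. Put $q=(1-\lambda)q_A+\lambda q_B$. The Brunn--Minkowski inequality for sections orthogonal to $u$ gives
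\[
|M|\,p_M(q)\ge\bigl(|A|\,p_A(q_A)\bigr)^{1-\lambda}\bigl(|B|\,p_B(q_B)\bigr)^\lambda .
\]
Equivalently,
\begin{equation}\label{eq:sections}
p_M(q)\ge e^{-\delta}(q_A')^{-(1-\lambda)}(q_B')^{-\lambda}.
\end{equation}
By the arithmetic--geometric mean inequality, the right side is at least $e^{-\delta}/q'$. Let $W$ be uniform on $(0,1)$ and $Z=q(W)$. The density $p$ of $Z$ satisfies $p(q)=1/q'$, and hence $p\le e^\delta p_M$.

\smallskip\noindent\textbf{Step 2: Mean and variance of the interpolant.}
Put $\mu=\langle u,c_M\rangle$. We have $\E Z=\langle u,(1-\lambda)c_A+\lambda c_B\rangle$. By Cauchy--Schwarz,
\begin{equation}\label{eq:mean}
|\mu-\E Z|=\Bigl|\int(r-\mu)(p-p_M)\,dr\Bigr|
\le\sigma_M\Bigl(\int\frac{p^2}{p_M}\,dr-1\Bigr)^{1/2}\le\sigma_M\sqrt{e^\delta-1}.
\end{equation}
Both $q_A$ and $q_B$ are increasing, so $q_A(W)$ and $q_B(W)$ have nonnegative covariance. Therefore
\[
(1-\lambda)^2\sigma_A^2\le\Var Z\le\E(Z-\mu)^2\le e^\delta\sigma_M^2 .
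\]
This is the first inequality in (ii).

\smallskip\noindent\textbf{Step 3: A lower bound for the entropy of $p_B$.}
Let $h=-\int p_B\log p_B=\int_0^1\log q_B'$. Put $J=p_M(q)\,q'$, so that $\int_0^1J\le1$ and
\[
q_A'\le\frac{q'}{1-\lambda}=\frac J{(1-\lambda)p_M(q)}.
\]
Insert this in \eqref{eq:sections} and take logarithms:
\[
\lambda\log q_B'\ge-\delta-\lambda\log p_M(q)-(1-\lambda)\log J+(1-\lambda)\log(1-\lambda).
\]
A log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$ \cite[Lemma~5.5]{LV}. Moreover $\log J\le J-1$ and $(1-\lambda)\log(1-\lambda)\ge-\lambda$. Integration over $(0,1)$ now gives $\lambda h\ge-\delta+\lambda\log\sigma_M-\lambda$, that is,
\begin{equation}\label{eq:entropy}
\sigma_M\le\kappa\,e^{h-1}.
\end{equation}

\smallskip\noindent\textbf{Step 4: Two upper bounds for the entropy.}
The Gaussian maximizes entropy for a given variance, so $e^h\le\sqrt{2\pi e}\,\sigma_B$. By \eqref{eq:entropy}, $\sigma_M\le2\kappa\sigma_B$. This completes (ii).

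Let $w(u)=\max_{x\in B}\langle u,x-c_B\rangle$. For $X$ uniform in $B$, the variable $w(u)-\langle u,X-c_B\rangle$ is nonnegative, with mean $w(u)$ and entropy $h$. The exponential law maximizes entropy on a half-line for a given mean, so $e^{h-1}\le w(u)$. Hence \eqref{eq:mean} and \eqref{eq:entropy} give
\[
\langle u,c_M-(1-\lambda)c_A-\lambda c_B\rangle\le\kappa\sqrt{e^\delta-1}\;w(u).
\]
Since $u$ is arbitrary and $w$ is the support function of $B-c_B$, this proves (i).
\end{proof}

\subsection{Flat triples of levels}

\begin{definition}[Flat triple]
A triple $a>t>b>0$ is \emph{flat} if
\[
t-b\le2(a-t)\qquad\text{and}\qquad(t-b)\bigl(s(t,b)-s(a,t)\bigr)\le\frac1{675}.
\]
\end{definition}

\begin{corollary}[Secant prediction]\label{cor:predict}
Let $(a,t,b)$ be flat and put $\tau=(t-b)/(a-t)\in(0,2]$. Then
\begin{gather}
\bigl\|c(t)+\tau\bigl(c(t)-c(a)\bigr)-c(b)\bigr\|_{K(b)}\le\tfrac12,\label{eq:predict}\\
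(1+\tau)^2\Sigma_{K(t)}+\tau^2\Sigma_{K(a)}\preceq64^2\,\Sigma_{K(b)}.\label{eq:noise}
\end{gather}
\end{corollary}

\begin{proof}
Put $\lambda=1/(1+\tau)\ge1/3$, so that $t=(1-\lambda)a+\lambda b$. By Lemma~\ref{lem:basic}(i), Theorem~\ref{thm:three} applies to $A=K(a)$, $M=K(t)$ and $B=K(b)$. Since $(1-\lambda)(a-t)=\lambda(t-b)$, the deficit is
\[
\delta=\lambda(t-b)\bigl(s(t,b)-s(a,t)\bigr)\le\lambda/675 .
\]
The vector in \eqref{eq:predict} equals $\lambda^{-1}(c_M-(1-\lambda)c_A-\lambda c_B)$. Using $e^\delta-1\le\delta e^\delta$, we bound its gauge by
\[
\frac{\kappa\sqrt{\delta e^\delta}}\lambda\le\frac{e^{2+1/450}}{\sqrt{675\lambda}}\le\frac{e^{2+1/450}}{15}<\frac12 .
\]
The matrix on the left of \eqref{eq:noise} equals $\lambda^{-2}(\Sigma_M+(1-\lambda)^2\Sigma_A)$. It is at most $36(1+e^\delta)\kappa^2\Sigma_B$, and $36(1+e^\delta)\kappa^2<4000$.
\end{proof}

\section{Convergence analysis of CSD}\label{sec:convergence}

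\subsection{Preliminaries}

A decreasing sequence of levels with no flat triple cannot have many short steps.

\begin{lemma}[Budget for short steps]\label{lem:budget}
Let $t_0>t_1>\dots>t_k>0$ be any levels, with $k\ge1$, and put $\Delta_j=t_j-t_{j+1}$. If no triple $(t_{j-1},t_j,t_{j+1})$ with $1\le j<k$ is flat, then
\[
\sum_{j=0}^{k-1}\frac1{\Delta_j}\le\frac2{\Delta_0}+\frac{1350\,n}{t_k}.
\]
\end{lemma}

\begin{proof}
Put $s_j=s(t_j,t_{j+1})$. By Lemma~\ref{lem:basic}(ii), $0\le s_0\le\dots\le s_{k-1}\le n/t_k$. For $1\le j<k$, either $\Delta_j>2\Delta_{j-1}$ or $\Delta_j(s_j-s_{j-1})>1/675$. In both cases
\[
\frac1{\Delta_j}\le\frac1{2\Delta_{j-1}}+675(s_j-s_{j-1}).
\]
Let $S$ be the sum in the statement. Adding these inequalities gives $S-1/\Delta_0\le S/2+675\,n/t_k$.
\end{proof}

\subsection{Global convergence without a condition number}

From now on $N:=\lceil37\sqrt n\rceil$.

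\begin{theorem}[Global rate of CSD]\label{thm:global}
Under Assumption~\ref{ass:convex}, the CSD iterates satisfy $t_{k+1}\le\frac n{n+1}t_k$ and
\begin{equation}\label{eq:rate}
t_k\le\frac{t_i}{1+(k-i)^2/(37^2n)}\qquad(0\le i<k).
\end{equation}
In particular,
\[
\boxed{\quad f(x_k)-f^\star\le2^{-\lfloor k/N\rfloor}\bigl(f(x_0)-f^\star\bigr).\quad}
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: One-step decrease.}
The search ray contains $c(t_k)$, so Lemma~\ref{lem:basic}(iii) with $\gamma=1$ gives the first claim. To prove \eqref{eq:rate} we may assume $t_k>0$. Then $t_0>\dots>t_k$, and $\Delta_0\ge t_0/(n+1)\ge t_k/(n+1)$.

\smallskip\noindent\textbf{Step 2: The iterates contain no flat triple.}
Suppose that $(t_{j-1},t_j,t_{j+1})$ is flat for some $1\le j<k$. By \eqref{eq:predict} and Lemma~\ref{lem:basic}(iii) with $\gamma=1/2$, the ray searched at step $j$ contains a point whose gap is strictly less than $t_{j+1}$. This is impossible, since $t_{j+1}$ is the least gap on that ray.

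\smallskip\noindent\textbf{Step 3: Cauchy--Schwarz.}
By Lemma~\ref{lem:budget},
\[
(k-i)^2\le\Bigl(\sum_{j=i}^{k-1}\Delta_j\Bigr)\Bigl(\sum_{j=i}^{k-1}\frac1{\Delta_j}\Bigr)
\le(t_i-t_k)\,\frac{2(n+1)+1350n}{t_k}\le37^2n\Bigl(\frac{t_i}{t_k}-1\Bigr).
\]
This is \eqref{eq:rate}. Taking $k=i+N$ gives $t_{i+N}\le t_i/2$.
\end{proof}

\subsection{Local superquadratic convergence}

\begin{theorem}[Local order $1+\sqrt3$]\label{thm:local}
Suppose in addition that $f$ is $C^5$ near $x^\star$ and $\nabla^2f(x^\star)\succ0$. Then there is a constant $C$, depending on $f$, such that for all large $k$,
\[
\|x_{k+1}-x^\star\|\le C\,\|x_k-x^\star\|^2\,\|x_{k-1}-x^\star\|^2 .
\]
Thus CSD converges $Q$-superquadratically, with $R$-order at least $1+\sqrt3$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:global}, $t_k\to0$ and $t_{k-1}-t_k\ge t_{k-1}/(n+1)$. We may assume $t_k>0$. The point of the search ray with $\tau=t_k/(t_{k-1}-t_k)$ is
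\[
z=\frac{t_{k-1}c(t_k)-t_kc(t_{k-1})}{t_{k-1}-t_k}.
\]
Insert the expansion of Lemma~\ref{lem:expansion}. The terms containing $\xi$ cancel, leaving $z-x^\star=O(t_kt_{k-1})$. Hence $t_{k+1}\le f(z)-f^\star=O(t_k^2t_{k-1}^2)$. The inequality follows because $t_j$ is comparable to $\|x_j-x^\star\|^2$ for large $j$. Taking logarithms gives a linear recurrence inequality with characteristic equation $q^2=2q+2$, whose positive root is $1+\sqrt3$.
\end{proof}

\section{CSD with logarithmically many samples}\label{sec:sampling}

A sample mean needs about $n$ points to approximate a centroid in the norm defined by the covariance. Our analysis asks for much less: the error only has to be small in the gauge of the \emph{next} sublevel set.

\subsection{Sampled CSD algorithm}

Fix a batch size $m$. Put $\eta=1/(4(n+1))$ and $x_{-1}=x_0$. Repeat for $k=0,1,2,\dots$:
\begin{enumerate}
\item Draw $U_1,\dots,U_m$ uniformly from $\{f\le f(x_k)\}$ and $U_1',\dots,U_m'$ uniformly from $\{f\le f(x_{k-1})\}$. All draws are fresh and independent. Let $\bar U$ and $\bar U'$ be the two means.
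\item Set $z(\tau)=\bar U+\tau(\bar U-\bar U')$.
\item Let $x_{k+1}$ be the best of the points $z(\tau)$ with $\tau\in[0,2]\cap\frac\eta2\mathbb Z$.
\end{enumerate}
We keep the convention that the iterates stay at a minimizer once they reach one. Since $z(0)$ lies in the current sublevel set, we always have $t_{k+1}\le t_k$.

The grid has $16n+17$ points. By convexity, the grid points whose successor is strictly better form an initial segment, and the first point after that segment is a best one. Bisection finds it with $\lceil\log_2(16n+17)\rceil$ comparisons. The method uses no function values and stores only a bounded number of vectors.

\subsection{Sample means in the gauge of a convex body}

A random vector is \emph{isotropic} if it has mean zero and identity covariance. A convex body is isotropic if its uniform point is. Let $G$ be a standard Gaussian vector in $\R^n$. We quote three results, in which $C_1,C_2,c_2>0$ are universal constants.
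\begin{itemize}
\item[(F1)] An isotropic convex body contains the Euclidean unit ball \cite{KLS}.
\item[(F2)] If $K$ is an isotropic convex body, then $\E\|G\|_K\le C_1\sqrt{\log n}$. This is the estimate of Bizeul and Klartag \cite{BK}, combined with the third-moment bound from \cite{CK,Letwin}; see \cite[Theorem~1.4]{Bizeul}.
\item[(F3)] If $Y_1,\dots,Y_m$ are independent isotropic log-concave vectors and $F:\R^n\to\R$ is convex and $1$-Lipschitz, then
\[
\E F\Bigl(\frac{Y_1+\dots+Y_m}{\sqrt m}\Bigr)\le\E F(C_2G)+C_2\sqrt n\,e^{-c_2m}.
\]
This is due to Brazitikos \cite[Corollary~1.3, (5)]{Brazitikos}.
\end{itemize}
Results (F2) and (F3) come from recent preprints. We use them only through the following consequence, and only in this section.

\begin{lemma}[Gauge of a sample mean]\label{lem:sample}
There is a universal constant $C_0$ with the following property. Let $K$ be a convex body, and let $X_1,\dots,X_m$ be independent copies of a centered vector with a log-concave density and covariance at most $\Sigma_K$. If $0<\gamma\le1$, $0<p\le1/2$ and $m\ge C_0\gamma^{-2}\log(n/p)$, then the mean $\bar X$ satisfies $\P(\|\bar X\|_K>\gamma)\le p$.
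\end{lemma}

\begin{proof}
We may assume that $K$ is isotropic. Write $X_i=TY_i$, where $T=\Cov(X_1)^{1/2}\preceq I$ and $Y_i$ is isotropic. By (F1), $\Phi(y)=\|Ty\|_K$ is convex and $1$-Lipschitz. If $G'$ is an independent copy of $G$, then $TG+(I-T^2)^{1/2}G'$ is standard Gaussian. Jensen's inequality and (F2) therefore give $\E\Phi(G)\le C_1\sqrt{\log n}$.

Put $R=\gamma\sqrt m/2$ and $F=(\Phi-R)_+$. For $C_0$ large we have $R\ge\max\{1,2C_2\E\Phi(G)\}$. Gaussian concentration gives
\[
\E F(C_2G)\le\int_0^\infty e^{-(R/2+r)^2/(2C_2^2)}\,dr\le2C_2\,e^{-R^2/(8C_2^2)}.
\]
If $\|\bar X\|_K>\gamma$, then $F(m^{-1/2}\sum_iY_i)>R\ge1$. By Markov's inequality and (F3), this has probability at most
\[
2C_2\,e^{-\gamma^2m/(32C_2^2)}+C_2\sqrt n\,e^{-c_2m},
\]
which is at most $p$ for $C_0$ large.
\end{proof}

\subsection{Convergence of the sampled method}

\begin{theorem}[Optimal rate from samples and comparisons]\label{thm:sampled}
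There is a universal constant $C$ such that, under Assumption~\ref{ass:convex}, sampled CSD with $m\ge C\log n$ satisfies
\[
\E\bigl[f(x_k)-f^\star\bigr]\le(2/3)^{\lfloor k/N\rfloor}\bigl(f(x_0)-f^\star\bigr).
\]
Consequently, for $\varepsilon,\beta\in(0,1/2]$, relative accuracy $\varepsilon$ is reached with probability at least $1-\beta$ using $O\bigl(\sqrt n\log n\log\frac1{\varepsilon\beta}\bigr)$ samples and comparisons.
\end{theorem}

\begin{proof}
Call step $k$ \emph{good} if $t_k=0$, or if both of the following hold:
\begin{itemize}
\item[(a)] $t_{k+1}\le(1-\eta)t_k$;
\item[(b)] if $t_k<t_{k-1}\le2t_k$ and $t_{k+1}\ge t_k/2$, then $(t_{k-1},t_k,t_{k+1})$ is not flat.
\end{itemize}
Put $p=1/(6N)$, and choose $C$ so that Lemma~\ref{lem:sample} applies with this $p$ and $\gamma=1/256$. We first show that, given the past, each step is good with probability at least $1-2p$. Condition on the past and assume $t_k>0$. Write $a=t_{k-1}$, $t=t_k$ and $g(\tau)=f(z(\tau))-f^\star$.

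\smallskip\noindent\textbf{Step 1: The base point.}
Apply Lemma~\ref{lem:sample} to the vectors $U_i-c(t)$ and the body $K(t)$. With probability at least $1-p$ we have $\|\bar U-c(t)\|_{K(t)}\le3/4$. Lemma~\ref{lem:basic}(iii) then gives
\begin{equation}\label{eq:base}
g(0)\le(1-\eta)t,
\end{equation}
which implies (a).

\smallskip\noindent\textbf{Step 2: The extrapolated point.}
Assume $t<a\le2t$, and let $\mathcal B$ be the set of $b\in[t/2,t)$ for which $(a,t,b)$ is flat. If $\mathcal B$ is empty, (b) follows from (a). Otherwise $\mathcal B$ has a least element $b$, because $\psi$ is continuous. This level is determined by the past, so it does not depend on the new samples.

Put $\tau=(t-b)/(a-t)$ and
\[
X_i=(1+\tau)\bigl(U_i-c(t)\bigr)-\tau\bigl(U_i'-c(a)\bigr).
\]
These vectors are independent, identically distributed, centered and log-concave. By \eqref{eq:noise}, Lemma~\ref{lem:sample} applies to $X_i/64$ and $K(b)$. So $\|\bar X\|_{K(b)}\le1/4$ with probability at least $1-p$. Since $z(\tau)=c(t)+\tau(c(t)-c(a))+\bar X$, estimate \eqref{eq:predict} then gives $\|z(\tau)-c(b)\|_{K(b)}\le3/4$. Hence
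\begin{equation}\label{eq:far}
g(\tau)\le(1-\eta)b .
\end{equation}

\smallskip\noindent\textbf{Step 3: Rounding to the grid.}
Suppose that \eqref{eq:base} and \eqref{eq:far} hold, and let $\tau'$ be the largest grid point in $[0,\tau]$. By the convexity of $g$ and the bound $a-t\le t\le2b$,
\[
g(\tau')\le(1-\eta)\bigl(t-\tau'(a-t)\bigr)\le(1-\eta)\bigl(b+\tfrac\eta2(a-t)\bigr)\le(1-\eta^2)b<b .
\]
Thus $t_{k+1}<b$, so $t_{k+1}\notin\mathcal B$. This proves (b).

\smallskip\noindent\textbf{Step 4: $N$ good steps halve the gap.}
Suppose that steps $i,\dots,i+N-1$ are good and that $t_{i+N}>t_i/2$. By (a), the levels $t_i,\dots,t_{i+N}$ decrease strictly and $t_i-t_{i+1}\ge\eta t_i$. They all lie in $(t_i/2,t_i]$, so by (b) no three consecutive ones form a flat triple. Cauchy--Schwarz and Lemma~\ref{lem:budget} give
\[
N^2\le(t_i-t_{i+N})\Bigl(\frac{8(n+1)}{t_i}+\frac{1350\,n}{t_{i+N}}\Bigr)<4(n+1)+1350\,n<37^2n,
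\]
a contradiction.

Given the past, a block of $N$ steps therefore halves the gap with probability at least $1-2pN=2/3$. The gap never increases, so $\E t_{i+N}\le(\frac23\cdot\frac12+\frac13)\E t_i=\frac23\E t_i$. The last assertion follows from Markov's inequality, with $m=\lceil C\log n\rceil$.
\end{proof}

\section{Can level-set geometry give a better rate?}\label{sec:lower}

\subsection{Level-set methods}

We give the method all information about the level sets it has reached, including their function values.

\begin{definition}[Level-set method]
A \emph{level-set method} starts from $x_0$ with $v_0=f(x_0)$. At step $k\ge1$ it chooses a line $\ell_k\subset\R^n$. The choice may depend on $x_0$, on a random seed, and on the truncated functions $\max\{f,v_0\},\dots,\max\{f,v_{k-1}\}$. It then reaches the level
\[
v_k=\min\Bigl\{v_{k-1},\ \min_{x\in\ell_k}f(x)\Bigr\}.
\]
\end{definition}

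CSD and sampled CSD are level-set methods. If $f$ is smooth and $v_k>f^\star$, then $\max\{f,v_k\}$ determines all derivatives of $f$ at every point of the lines searched so far. The model therefore also contains YAND, Newton's method, tensor methods and cutting-plane methods, with any line search.

\subsection{A matching lower bound}

We use a shrinking simplex in which, from time to time, a random facet starts to move faster. Hiding new affine pieces below the level already reached is a standard idea in lower bounds for convex optimization \cite{NY,Nemirovski}.

\begin{theorem}[Lower bound for level-set methods]\label{thm:lower}
Let $n\ge16$ and $k\ge1$. For every level-set method there are a $C^\infty$ strongly convex function $f$ with Lipschitz gradient and a point $x_0$ such that, with probability greater than $1/2$,
\[
v_k-f^\star>\Bigl(1-\frac4{\sqrt{n+1}}\Bigr)^{4k+2}(v_0-f^\star).
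\]
\end{theorem}

\begin{proof}
Identify $\R^n$ with $V=\{x\in\R^{n+1}:\sum_ix_i=0\}$. Put
\[
\theta=\frac4{\sqrt{n+1}},\quad\rho=1-\theta,\quad J=2k,\quad r_j=\rho^{2j},\quad a_j=\frac1{(1+\rho)\rho^j},\quad b_j=\frac{r_{j-1}+r_j}2 .
\]
Note that $a_j-a_{j-1}=\theta a_j$ and $a_j(r_j-r_{j+1})=\rho^j-\rho^{j+1}=\theta\rho^j$.

\smallskip\noindent\textbf{Step 1: A random family of simplices.}
Let $I_1,\dots,I_J$ be independent and uniform in $\{1,\dots,n+1\}$. Define
\[
\varphi_i(r)=\frac{1+a_0(r-1)}{n+1}-\sum_{j:\,I_j=i}\theta a_j(r_j-r)_+,\qquad g(x)=\max_i\varphi_i^{-1}(x_i).
\]
Each $\varphi_i$ is an increasing concave bijection of $\R$. So $g$ is convex and piecewise affine, and
\[
\{g\le r\}=\{x\in V:\ x_i\le\varphi_i(r)\text{ for all }i\}.
\]
This set is bounded. It is nonempty exactly when $S(r):=\sum_i\varphi_i(r)\ge0$. We have $S(1)=1$, and $S$ has slope $a_j$ on $[r_{j+1},r_j]$ for $0\le j<J$ and slope $a_J$ below $r_J$. Hence $S(r_j)=\rho^j$ for $j\le J$, and $S(0)=\rho^J-\rho^J/(1+\rho)>0$. In particular $\min g<0$.

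For $1\le j\le J+1$, the restriction of each $\varphi_i$ to $[r_j,\infty)$ depends only on $I_1,\dots,I_{j-1}$. The same is therefore true of $g_j:=\max\{g,r_j\}$.

\smallskip\noindent\textbf{Step 2: Smoothing.}
Let $\chi$ be a smooth even probability density on $V$, supported in the ball of radius $\omega$. Put
\[
f=g*\chi+\omega\|\cdot\|^2,\qquad f_j=g_j*\chi+\omega\|\cdot\|^2 .
\]
Then $f$ is $C^\infty$ and strongly convex, its gradient is Lipschitz, and $f\ge g$. If $f(x)\ne f_j(x)$, then $x$ is within distance $\omega$ of the bounded set $\{g\le r_j\}$, so $f(x)\le f_j(x)\le r_j+O(\omega)$. There are finitely many sequences $(I_j)$. We can thus fix $\omega$ so small that, for all of them, $f^\star<0$ and $\max\{f,b_j\}=\max\{f_j,b_j\}$. Consequently,
\begin{equation}\label{eq:hidden}
\max\{f,b_j\}\ \text{depends only on }I_1,\dots,I_{j-1}\qquad(1\le j\le J+1).
\end{equation}
Since $b_1<1$, the set $\{f=1\}$ does not depend on $(I_j)$. Choose the starting point in it, so that $v_0=1$.

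\smallskip\noindent\textbf{Step 3: One line rarely crosses the next level as well.}
Fix the seed. Let $T_j\ge1$ be the first step at which the method reaches a level at most $b_j$, with $T_j=\infty$ if there is none. Until that step, all its information is determined by $\max\{f,b_j\}$. By \eqref{eq:hidden}, $T_j$ and the line $\ell=\ell_{T_j}$ depend only on $I_1,\dots,I_{j-1}$. We claim that
\begin{equation}\label{eq:cross}
\P(T_{j+1}=T_j<\infty)\le\tfrac14\qquad(1\le j\le J).
\end{equation}

Condition on $I_1,\dots,I_{j-1}$, and suppose $T_j<\infty$. Let $\beta_i$ be the value of $\varphi_i(b_{j+1})$ with the term of index $j$ omitted. Terms of larger index vanish at $b_{j+1}$, so the $\beta_i$ are now fixed, and
\[
\sum_i\beta_i=\rho^j-a_{j-1}(r_j-b_{j+1})\le\rho^j .
\]
Let $P=\{x\in V:x_i\le\beta_i\text{ for all }i\}$. If $T_{j+1}=T_j$, then $\ell$ contains a point $y$ with $g(y)\le f(y)\le b_{j+1}$. This point lies in $P$ and satisfies
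\[
\beta_{I_j}-y_{I_j}\ge\theta a_j(r_j-b_{j+1})=\tfrac12\theta^2\rho^j .
\]
The left side is affine in $y$, so the same inequality holds at an endpoint of the fixed segment $\ell\cap P$. At any $x\in P$, the numbers $\beta_i-x_i$ are nonnegative and sum to at most $\rho^j$. At most $2/\theta^2$ of them can be as large as $\frac12\theta^2\rho^j$. Hence $I_j$ must lie in a fixed set of at most $4/\theta^2=(n+1)/4$ indices. This proves \eqref{eq:cross}.

\smallskip\noindent\textbf{Step 4: Counting.}
If $v_k\le b_{J+1}$, then $1\le T_1\le\dots\le T_{J+1}\le k$. So at least $J-(k-1)=k+1$ of the events in \eqref{eq:cross} occur. Their expected number is at most $k/2$, and Markov's inequality gives
\[
\P(v_k\le b_{J+1})\le\frac k{2(k+1)}<\frac12 .
\]
After averaging over the seed, we find a fixed sequence $(I_j)$ for which this bound holds. Outside this event $v_k>r_{J+1}=\rho^{4k+2}$. Finally, $f^\star<0$ and $v_k\le1$ imply $(v_k-f^\star)/(1-f^\star)\ge v_k$.
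\end{proof}

\begin{corollary}[Complexity of level-set optimization]
Let $n\ge63$ and $0<\varepsilon\le1/2$. Let $k(n,\varepsilon)$ be the least $k$ such that some level-set method achieves $v_k-f^\star\le\varepsilon(v_0-f^\star)$ with probability at least $1/2$, on every problem satisfying Assumption~\ref{ass:convex}. Then
\[
\boxed{\quad\frac{\sqrt n}{48}\log\frac1\varepsilon\ \le\ k(n,\varepsilon)\ \le\ \bigl\lceil37\sqrt n\bigr\rceil\Bigl\lceil\log_2\frac1\varepsilon\Bigr\rceil.\quad}
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:global}. For the lower bound, note that $k\ge1$ and that $\theta=4/\sqrt{n+1}\le1/2$. Theorem~\ref{thm:lower} then forces $\varepsilon>(1-\theta)^{4k+2}\ge e^{-12\theta k}$.
\end{proof}

\subsection{Two kinds of rules that use a single level set}

CSD compares two sublevel sets. The shape of the current one alone does not give the optimal rate.

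\begin{example}[Rules that see only the current sublevel set]
Suppose that $\ell_k=\mathcal L(\{f\le v_{k-1}\})$, where $\mathcal L$ maps convex bodies to lines and commutes with translations and positive dilations. Let $K$ be a simplex with barycentric coordinates $\pi_1,\dots,\pi_{n+1}$. If $\mathcal L(K)\cap K$ is a segment $[y,y']$, choose $i$ with $\pi_i(y)+\pi_i(y')\le2/(n+1)$. If it is empty, choose any $i$. Let $f=1-\pi_i$ on $K$ and $f=+\infty$ elsewhere, and start with $v_0=1$. Every sublevel set is a dilate of $K$ about the $i$th vertex, so each step repeats the first. Hence $f^\star=0$ and $v_k\ge(1-\frac2{n+1})^k$. Such a rule needs $\Omega(n\log(1/\varepsilon))$ steps.
\end{example}

The affine normal uses only an infinitesimal piece of one level set, and it can stall altogether.

\begin{theorem}[Nonconvergence of affine normal descent]\label{thm:yand}
Let $d\ge7$, and consider the strictly convex quartic
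\[
f(u,y)=\tfrac14\|u\|^4+\tfrac12y^2,\qquad(u,y)\in\R^d\times\R .
\]
There is $r_0>0$ such that YAND with exact line search, started at any point with $0<\|u\|<r_0$ and $1<y<2$, converges to a nonstationary point. The Hessian is positive definite at every iterate.
\end{theorem}

\begin{proof}
\textbf{Step 1: The direction.}
Let $\nu=\nabla f/\|\nabla f\|$, and let $e_1,\dots,e_d$ be an orthonormal basis of $\nu^\perp$. By \cite[(2.1)]{NSY}, the YAND direction is
\[
D=\sum_{i,j}f^{ij}\Bigl(f_{\nu i}-\frac{\|\nabla f\|}{d+2}\sum_{p,q}f^{pq}f_{pqi}\Bigr)e_j-\nu .
\]
Here subscripts denote directional derivatives, and $(f^{ij})$ is the inverse of $(f_{ij})_{i,j\le d}$.

Write $u=re$ with $\|e\|=1$ and $r>0$. All estimates below are uniform for $y\in[1/2,3]$ as $r\downarrow0$. Put $\Gamma=\|\nabla f\|=(r^6+y^2)^{1/2}$. Then $\nu=(r^3e,y)/\Gamma$. Take $e_1=(ye,-r^3)/\Gamma$ and $e_2,\dots,e_d\in e^\perp\times\{0\}$. The matrix $(f_{ij})$ is diagonal, and for $i\ge2$ and all $p$,
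\begin{gather*}
f_{11}=\frac{3r^2y^2+r^6}{\Gamma^2},\qquad f_{ii}=r^2,\qquad f_{\nu1}=O(r^3),\qquad f_{\nu i}=0,\\
f_{111}=\frac{6ry^3}{\Gamma^3},\qquad f_{ii1}=\frac{2ry}\Gamma,\qquad f_{ppi}=0 .
\end{gather*}
Therefore
\[
D=-\frac{2d\,y}{3(d+2)r^3}\bigl(1+O(r^4)\bigr)e_1-\nu .
\]
A positive multiple of $D$ is
\[
\widetilde D=\Bigl(-u,\ -\bigl(\gamma+O(r^4)\bigr)\frac{r^4}y\Bigr),\qquad\gamma=\frac{3(d+2)}{2d}-1=\frac{d+6}{2d}.
\]
Since $d\ge7$, we have $1/2<\gamma<1$.

\smallskip\noindent\textbf{Step 2: The line search.}
For $0\le\alpha\le2$,
\[
\frac d{d\alpha}f\bigl((u,y)+\alpha\widetilde D\bigr)=r^4\bigl((\alpha-1)^3-\gamma+O(r^4)\bigr).
\]
By strict convexity, the exact step is $\alpha=1+\gamma^{1/3}+O(r^4)$. The next iterate is
\[
u^+=-\bigl(\gamma^{1/3}+O(r^4)\bigr)u,\qquad y^+=y+O(r^4).
\]
If $r_0$ is small, induction shows that $\|u_k\|$ decreases geometrically without vanishing, while the total variation of $y_k$ is $O(r_0^4)$. The iterates thus converge to $(0,y_\infty)$ with $y_\infty>1/2$, where $\nabla f\ne0$. The Hessian is positive definite whenever $u\ne0$.
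\end{proof}

\begin{remark}[Role of the bounded-direction assumption]
The tangential part of $D$ grows like $\|u_k\|^{-3}$, so the example violates \cite[Assumption~7.1]{NSY}. It does not contradict the theorems proved under that assumption. It shows that strict convexity, smoothness and ellipticity at every iterate cannot replace it.
\end{remark}

\section{Conclusion}

Minimizing a convex function from the geometry of its level sets takes $\Theta(\sqrt n\log(1/\varepsilon))$ line searches. The optimal rate is reached by applying the slice--centroid construction to the epigraph and following a secant of the resulting curve. The same iteration is exact on quadratics and locally superquadratic, and its global rate survives with $O(\log n)$ random points per centroid.

Several questions remain open. We have not optimized the constant $37$; with it, the $\sqrt n$ bound improves on the factor $n/(n+1)$ only in dimensions of a few thousand. We do not know whether the factor $\log n$ in the total number of samples can be removed. The main computational question is whether the two sample means can be updated cheaply from one level to the next. A positive answer for a structured class of problems would turn these bounds into running-time guarantees.

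\end{document}
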